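\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Bulk Asymptotics of GOE Averages Involving Any Number of Half-Integer Powers of Characteristic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fyodorov and Nock asked for the large-$N$ behaviour of the GOE average of $K$ characteristic polynomials divided by $L$ square roots of characteristic polynomials. They treated $(K,L)=(1,2)$, $(2,2)$ and a degenerate case of $(2,4)$. We solve the problem for all fixed $K\ge0$ and $L\ge1$ in the microscopic regime around one bulk energy. The arguments of the square roots may be divided in any way between the open upper and lower half-planes. The leading term consists of one or two Pfaffians of order at most $K+2L$, whose entries are elementary functions and single integrals. All constants are explicit, and the error is smaller by a factor $1/N$. As an application we obtain the limiting joint characteristic function of all entries of the Wigner $K$-matrix with uniform absorption, for any fixed number of Gaussian channels. We also correct one of the earlier formulas.
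\end{abstract}

\section{Motivations, background and results}

\subsection{Introduction}

This article determines the bulk asymptotics of the averages
\begin{equation}\label{C}
\mathcal C_{K,L}=\left\langle\frac{\prod_{i=1}^K\det(\mu_{Fi}-H)}{\prod_{j=1}^L\det^{1/2}(\mu_{Bj}-H)}\right\rangle
\end{equation}
for arbitrary fixed $K\ge0$ and $L\ge1$. The $N\times N$ real symmetric matrix $H$ is drawn from the Gaussian Orthogonal Ensemble (GOE), with density proportional to $\exp(-\frac N4\Tr H^2)$. By $\det^{1/2}(\mu-H)$ we mean the product of the principal roots $(\mu-\lambda)^{1/2}$ over the eigenvalues $\lambda$ of $H$.

The problem was posed by Fyodorov and Nock \cite{FN}. Using supersymmetry and a formal saddle-point analysis, they obtained bulk formulas for $\mathcal C_{1,2}$ and $\mathcal C_{2,2}$. A second method gave a one-parameter limit of $\mathcal C_{2,4}$ at the centre of the spectrum. General $K$ and $L$ were left open, one obstacle being group integrals which could not be evaluated already for $L=4$. Our derivation involves no group integrals and comes with error estimates.

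We write a bulk energy as $E=2\cos\theta$ with $0<\theta<\pi$, and put $s=\sin\theta$, so that the semicircle density at $E$ is $s/\pi$. The spectral parameters are scaled as
\begin{equation}\label{scale}
\mu_{Fi}=E+\frac{i\xi_i}{Ns},\qquad \mu_{Bj}=E+\frac{i\omega_j}{Ns}.
\end{equation}
Here $\xi\in\mathbb C^K$, and $\omega=(a_1,\dots,a_p,b_1,\dots,b_q)$, with $p+q=L$, lies in
\[
\Omega=\{\omega:\ \re a_i>0>\re b_j\ \text{ for all } i,j\}.
\]
Thus $p$ of the $\mu_{Bj}$ are above the real axis and $q$ are below it. In the notation of \cite{FN} we have $J=1$, $\omega_F=\xi/s$ and $\omega_B=\omega/s$. Equation numbers quoted from \cite{FN} refer to its arXiv version.

\subsection{Motivations and background}

Square roots of determinants are produced by Gaussian integrals over real vectors. They therefore appear in many observables of chaotic systems with time-reversal symmetry, and \cite{FN} surveys these applications. We recall two of them, together with the closest mathematical results.

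\begin{itemize}
\item \textbf{Local density of states.} Its Laplace transform is a case of $\mathcal C_{2,4}$. Taniguchi and Prigodin \cite{TP} reduced this average to a five-fold integral, and a usable evaluation is listed as open in \cite[Eq.~(4)]{FN}. The probability density itself was found by another route, see \cite{FSS}.

\item \textbf{The $K$-matrix with absorption.} Belga Fedeli and Fyodorov \cite{BF} found the characteristic functions of the real part and, separately, of the imaginary part of one off-diagonal entry. To do so they evaluated two further special cases of $\mathcal C_{2,4}$ at $E=0$. According to the review \cite[Sec.~5.2]{FS}, the law of the whole matrix is not known in closed form.

\item \textbf{Integer powers and coinciding arguments.} Products and ratios of integer powers are covered by the work of Br\'ezin and Hikami \cite{BrH} and the Pfaffian formulas of Borodin and Strahov \cite{BS}. For $K=0$, with all arguments at one pair of conjugate points, Fyodorov and Keating \cite{FK} obtained an $L/2$-fold integral. See \cite{FoK} for circular ensembles.

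\item \textbf{General $\beta$.} Averages with powers $\beta/2$ in the denominator have been expanded in super-Jack polynomials by Matsumoto \cite{Mat} and by Desrosiers and Liu \cite{DL}. For the $\mathrm{Sine}_\beta$ process, under a balance condition on the exponents, Bourgade and Huang \cite{BH} characterise such averages as distinguished solutions of a deformed Calogero--Moser--Sutherland system.
\end{itemize}

We know of no published closed formula for the bulk asymptotics of \eqref{C} with general $K$ and $L$.

\subsection{The results}

Let $\sigma(t)=\prod_{j=1}^L(t-\omega_j)$ and $\Delta(\xi)=\prod_{i<j}(\xi_j-\xi_i)$. Suppose first that $\omega\in\Omega$ is real, with $a_1<\dots<a_p$, and set $a_{p+1}=\infty$. The only non-elementary ingredients of the answer are the \emph{periods}
\begin{equation}\label{periods}
\Pi_m[f]=\int_{a_m}^{a_{m+1}}\frac{f(t)\,e^{-t}}{\sqrt{|\sigma(t)|}}\,dt,\qquad m=1,\dots,p.
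\end{equation}
We also need the functions
\begin{equation}\label{RB}
R(t,\xi)=\frac{\sigma(\xi)}{(t-\xi)^2}+\frac{\sigma(\xi)+\frac12\sigma'(\xi)}{t-\xi},\qquad
B(t,\xi)=R(t,\xi)-\frac{\sigma(t)}{(t-\xi)^2}-\frac{\sigma(t)-\frac12\sigma'(t)}{t-\xi}.
\end{equation}
The poles of $B$ cancel, so $B$ is a polynomial. For an integer $r\ge0$ define matrices with indices $1\le i,j\le K$, $1\le m\le p$ and $0\le k<r$ by
\begin{align*}
D_{ij}&=e^{\xi_j-\xi_i}R(\xi_i,\xi_j)\ \ (i\ne j),\quad D_{ii}=0, & V_{ik}&=e^{-\xi_i}\xi_i^k,\\
U_{mj}&=e^{\xi_j}\,\Pi_m[B(\cdot,\xi_j)], & \Pi_{mk}&=\Pi_m[t^k].
\end{align*}
When $r=p+K-2l$ with $l\in\{0,\dots,K\}$, put
\begin{equation}\label{F}
F_r(\xi;\omega)=(-1)^{l(p+1)+r(r-1)/2}\;\frac{e^{\frac12\sum\omega_j}}{\pi^{p/2}\,\Delta(\xi)}\;
\Pf\begin{pmatrix}D-D^T&-U^T&V\\ U&0&\Pi\\ -V^T&-\Pi^T&0\end{pmatrix}.
\end{equation}
Empty Pfaffians and determinants equal $1$. The dependence on $N$ is carried by
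\begin{equation}\label{A}
A(\alpha,\tau)=(Ns)^{\frac{\alpha^2-\tau^2}{2}}(2s)^{\frac\alpha2-\tau^2}
\exp\Big\{\tfrac{N\alpha}{2}\cos2\theta-i\tau\big[N(\theta-s\cos\theta)+(\alpha-\tfrac12)(\theta-\tfrac\pi2)\big]\Big\}.
\end{equation}

\begin{theorem}\label{main}
Fix integers $K,p,q\ge0$ with $L=p+q\ge1$. Let $\mathcal R$ consist of those of the numbers $p-K,\ p-K+2,\dots,p+K$ which are closest to $L/2$. This set has one or two elements, and they lie in $[0,L]$. For $r\in\mathcal R$ the function $F_r$ extends holomorphically to $\mathbb C^K\times\Omega$ and is not identically zero. As $N\to\infty$,
\begin{equation}\label{mainformula}
\mathcal C_{K,L}=e^{\,i\cot\theta\,(\sum\xi_i-\frac12\sum\omega_j)}\sum_{r\in\mathcal R}
A\big(K-\tfrac L2,\;r-\tfrac L2\big)\,\big[F_r(\xi;\omega)+O(N^{-1})\big],
\end{equation}
uniformly for $(\theta,\xi,\omega)$ in compact subsets of $(0,\pi)\times\mathbb C^K\times\Omega$.
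\end{theorem}

For complex $\omega$ one moves the intervals in \eqref{periods} together with their endpoints. Coinciding arguments are covered by continuity. If $\mathcal R$ has two elements, the two factors $A$ are complex conjugate and oscillate with $N$. This accounts for the parity effect observed in \cite{FN}. We now describe several special cases.

\begin{itemize}
\item \textbf{No numerator.} For $K=0$ we have $\mathcal R=\{p\}$, and $F_p$ is the $p\times p$ determinant
\begin{equation}\label{Psidet}
\Psi(\omega)=\pi^{-p/2}e^{\frac12\sum\omega_j}\det\big[\Pi_m[t^{k-1}]\big]_{m,k=1}^p .
\end{equation}
Appendix~\ref{appB} shows that throughout $\Omega$
\begin{equation}\label{Psi}
\Psi(\omega)=\frac{e^{\frac12(\sum b_j-\sum a_i)}}{\prod_{i,j}(a_i-b_j)^{1/2}}\;
\mathbb E\exp\Big(-\sum_{i,j}\frac{w_iw_j'}{a_i-b_j}\Big),
\end{equation}
where the $w_i$ and $w'_j$ are independent, with density $e^{-w}/\sqrt{\pi w}$ on $(0,\infty)$.

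\item \textbf{Two roots on opposite sides.} For $p=q=1$ the periods are Macdonald functions. Put $\omega_0=\frac12(a_1+b_1)$ and $d=\frac12(a_1-b_1)$. For $K=1$,
\[
F_{1\mp1}=\pi^{-1/2}e^{\pm\xi}\big[dK_1(d)\pm(\xi-\omega_0)K_0(d)\big].
\]
For $K=2$, with $x=\xi_1-\xi_2$,
\[
F_1=\frac2{\sqrt\pi}\Big[dK_1(d)\frac{\sinh x}{x}+\big(d^2-(\xi_1-\omega_0)(\xi_2-\omega_0)\big)K_0(d)\frac{x\cosh x-\sinh x}{x^3}\Big].
\]
These formulas recover \cite[Eqs.~(14), (17)]{FN}.

\item \textbf{Two roots on the same side.} Let $p=2$ and $q=0$. For $K=1$ we get $F_1=e^{\xi-(a_1+a_2)/2}$, which is \cite[Eq.~(13)]{FN}. For $K=2$ there are two leading terms:
\begin{equation}\label{corr}
\begin{split}
F_0&=e^{\xi_1+\xi_2-(a_1+a_2)/2},\\
F_2&=e^{\xi_2-\xi_1-(a_1+a_2)/2}\Big[\frac{\sigma(\xi_1)}{(\xi_1-\xi_2)^3}+\frac{\sigma(\xi_1)-\frac12\sigma'(\xi_1)}{(\xi_1-\xi_2)^2}\Big]+(\xi_1\leftrightarrow\xi_2).
\end{split}
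\end{equation}
This corrects \cite[Eq.~(16)]{FN}. To see that a correction is needed, take $a_1=a_2=\xi_2$. The average is then exactly $\langle\det(\mu_{F1}-H)\rangle$, whereas that equation still depends on $\xi_2$. Formula \eqref{corr} gives $F_0=e^{\xi_1}$ and $F_2=e^{-\xi_1}$, in agreement with the asymptotics of Hermite polynomials.

\item \textbf{Four roots and the local density of states.} For $K=p=q=2$ we have $\mathcal R=\{2\}$, $A=1$ and
\begin{equation}\label{F24}
F_2=\frac{e^{\xi_2-\xi_1+\frac12\sum\omega_j}}{\pi(\xi_1-\xi_2)}
\det\begin{pmatrix}R(\xi_1,\xi_2)&1&\xi_1\\ \Pi_1[B(\cdot,\xi_2)]&\Pi_1[1]&\Pi_1[t]\\ \Pi_2[B(\cdot,\xi_2)]&\Pi_2[1]&\Pi_2[t]\end{pmatrix}+(\xi_1\leftrightarrow\xi_2).
\end{equation}
This evaluates the average behind the local density of states. For $0<a<c$ and $\sigma(t)=(t^2-a^2)(t^2-c^2)$,
\begin{equation}\label{ldos}
\begin{split}
&\lim_{N\to\infty}\left\langle\frac{\det^{1/2}[(E-H)^2+a^2/(Ns)^2]}{\det^{1/2}[(E-H)^2+c^2/(Ns)^2]}\right\rangle\\
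&\qquad=\frac1{2\pi a}\int_a^c\!dt_1\int_c^\infty\! dt_2\,\frac{(t_2-t_1)\,e^{-t_1-t_2}}{\sqrt{|\sigma(t_1)\sigma(t_2)|}}\,\big[\chi(a)-\chi(-a)\big],
\end{split}
\end{equation}
where $\chi(\xi)=e^{2\xi}\big[(t_1+\xi)(t_2+\xi)(t_1+t_2-1)-\frac12(c^2-a^2)\big]$. The right side is a finite sum of products of single integrals.
\end{itemize}

Our last result concerns the whole $K$-matrix. Let $W$ be an $N\times M$ matrix, independent of $H$, with independent centred real Gaussian entries of variance $1/N$. For an absorption strength $a>0$, the $K$-matrix and the normalised impedance are
\[
\mathcal K=W^T\Big(E+\frac{ia}{Ns}-H\Big)^{-1}W,\qquad \mathcal Z=\frac is\,(\mathcal K-\cos\theta\,1_M).
\]

\begin{corollary}\label{Kmat}
Fix $M\ge1$, $a>0$, $E\in(-2,2)$ and a complex symmetric $M\times M$ matrix $X$. The polynomial
\[
Q(t)=\det\big[(t^2-a^2)1_M+i(t+a)X-i(t-a)\overline X\,\big]
\]
has $M$ zeros on each side of the imaginary axis. Let $\omega$ list these zeros, together with $a$ and $-a$ if $M$ is odd. Put $M'=2\lceil M/2\rceil$, and let $\xi$ consist of $M'/2$ copies of each of $a$ and $-a$. Then, with $K=p=q=M'$,
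\[
\big\langle e^{\,i\re\Tr X\mathcal Z}\big\rangle=F_{M'}(\xi;\omega)+O(N^{-1}),
\]
where the average is over $H$ and $W$. In particular, $\mathcal Z$ converges in distribution to a limit that does not depend on $E$.
\end{corollary}

\section{Derivation of the main results}

We first treat $K=0$, by reducing the square of the average to an integral of fixed dimension. We then trade each numerator for two additional square roots in the denominator. Put
\[
Z_n[f]=\frac1{n!}\int_{\mathbb R^n}|\Delta(\lambda)|\prod_{i=1}^nf(\lambda_i)\,d\lambda_i,\qquad
y(\lambda)=\prod_{j=1}^L(\mu_{Bj}-\lambda)^{1/2},\qquad \varphi(\lambda)=\frac{e^{-N\lambda^2/4}}{y(\lambda)},
\]
and $Z_n^0=Z_n[e^{-N\lambda^2/4}]$. Then $\mathcal C_{K,L}=Z_N[\varphi\prod_i(\mu_{Fi}-\cdot)]/Z^0_N$. The symbol $\doteq$ denotes equality up to a factor of modulus one that is independent of $\theta$, $\omega$ and the integration variables.

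We repeatedly use the following fact.
\begin{quote}
$(*)$ Suppose that holomorphic functions $Y_N$ on a connected complex manifold converge at the rate $O(N^{-1})$, locally uniformly off the zero set of a non-zero holomorphic function. Then they converge at this rate locally uniformly everywhere.
\end{quote}
Indeed, a neighbourhood of any point is filled by small parallel discs whose boundaries lie in a compact set free of zeros. Apply the maximum principle on these discs to $Y_N-Y_{N'}$, $N'\ge N$. The argument preserves uniformity in $\theta$.

\subsection{An exact representation for $K=0$}

Let $\omega$ be real, with $b_q<\dots<b_1<0<a_1<\dots<a_p$. The points $\mu_{Bj}$ cut the line $\re x=E$ into $L+1$ intervals. Call those in the upper half-plane $\gamma_1,\dots,\gamma_p$, and those in the lower half-plane $\gamma_{p+1},\dots,\gamma_L$. The remaining interval meets the real axis. In its place we use the line $\gamma_0=\{\re x=2\}$. Continue $y$ from $(E,\infty)$ to the half-plane $\re x\ge E$, and define
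\[
g_j(v)=\int_{\gamma_j}e^{Nx^2/4-Nvx}\,\frac{dx}{y(x)},\qquad j=0,\dots,L.
\]
For real $v>E/2$, a shift of the contour gives
\begin{equation}\label{g0}
g_0(v)=ie^{-Nv^2}\int_{\mathbb R}\frac{e^{-Nz^2/4}\,dz}{y(2v+iz)}.
\end{equation}
Let $\Gamma_0=[0,\infty)$. Let $\Gamma_j=-i[0,\infty)$ for $1\le j\le p$, and $\Gamma_j=i[0,\infty)$ for $j>p$. Denote by $h_k$ the monic orthogonal polynomials for the weight $e^{-N\lambda^2/2}$. Their squared norms are $\nu_k=\sqrt{2\pi/N}\,k!\,N^{-k}$.

\begin{lemma}\label{exact}
For $L\ge0$ and $n\ge L+1$,
\begin{equation}\label{exactf}
Z_n[\varphi]^2\doteq\frac{N^{L+1}}{\sqrt2}\Big(\frac4N\Big)^{n}\Big(\prod_{k=0}^{n-L-2}\nu_k\Big)\,e^{-\frac N4\sum\mu_{Bj}^2}\;I_n,
\end{equation}
where
\[
I_n=\int_{\Gamma_0\times\dots\times\Gamma_L}\Delta(v)\prod_{j=0}^Lv_j^{\,n-L-1}e^{Nv_j^2/2}g_j(v_j)\,dv_j .
\]
\end{lemma}

The proof uses the first-order operator which links $\beta=1$ to $\beta=2$ for weights with rational logarithmic derivative, see \cite{Wid,AFNM}. For the exponent $-\frac12$ the associated $\beta=2$ weight is purely Gaussian. Identity \eqref{swap} below is a form of the classical interchange of argument and parameter for hyperelliptic integrals.

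\begin{proof}
\emph{Step 1: a determinant of order $n$.} Put
\[
(f,g)=\iint_{\lambda'<\lambda}f(\lambda')\varphi(\lambda')\,g(\lambda)\varphi(\lambda)\,d\lambda'\,d\lambda .
\]
The matrix $[2(\lambda^i,\lambda^j)]_{i,j=0}^{n-1}$ equals $\mathsf A+\mathsf b\mathsf b^T$, where $\mathsf A$ is skew-symmetric and $\mathsf b_i=\int\lambda^i\varphi$. Its determinant is
$\det\mathsf A+\det\left(\begin{smallmatrix}\mathsf A&\mathsf b\\-\mathsf b^T&0\end{smallmatrix}\right)$.
The summand of odd order vanishes. By de Bruijn's formula \cite{dB}, the matrix of even order has Pfaffian $Z_n[\varphi]$. Hence
\begin{equation}\label{debruijn}
Z_n[\varphi]^2=2^n\det[(\lambda^i,h_j)]_{i,j=0}^{n-1}.
\end{equation}
Let $P=y^2$ and $\mathcal Du=Pu'+\frac12(P'-N\lambda P)u$. Then $\varphi\,\mathcal Du=(ye^{-N\lambda^2/4}u)'$. If $\mathcal Du$ and $g$ are polynomials and $u$ grows at most polynomially at $-\infty$, it follows that
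\begin{equation}\label{pair}
(\mathcal Du,g)=\int_{\mathbb R}u\,g\,e^{-N\lambda^2/2}\,d\lambda .
\end{equation}
In particular $(\mathcal Dh_k,h_j)=\nu_k\delta_{kj}$. The polynomial $\mathcal Dh_k$ has degree $k+L+1$ and leading coefficient $\pm N/2$.

\emph{Step 2: polynomials of degree at most $L$.} Define
\[
u_j(\lambda)=N\int_{\Gamma_j}e^{Nv\lambda}g_j(v)\,dv .
\]
By \eqref{g0}, $u_0$ is entire and is $O(e^{N\lambda^2/4})$ on $\mathbb R$. Integrating over $v$ first gives
\begin{equation}\label{cauchy}
u_j(\lambda)=\int_{\gamma_j}\frac{e^{Nx^2/4}\,dx}{y(x)(x-\lambda)},
\end{equation}
for all real $\lambda$ if $j\ge1$, and for $\lambda<2$ if $j=0$. So each $u_j$ is bounded near $-\infty$. Direct differentiation shows that
\begin{equation}\label{swap}
\mathcal D_\lambda\frac1{x-\lambda}+y(x)e^{-Nx^2/4}\,\partial_x\frac{y(x)e^{Nx^2/4}}{x-\lambda}=\Lambda(x,\lambda),
\end{equation}
where
\[
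\Lambda(x,\lambda)=\frac{P(\lambda)-P(x)}{(x-\lambda)^2}+\frac{P'(\lambda)+P'(x)}{2(x-\lambda)}+\frac N2\,\frac{xP(x)-\lambda P(\lambda)}{x-\lambda}.
\]
This is a polynomial of total degree $L$, with top part $\pm\frac N2\sum_{k=0}^Lx^k\lambda^{L-k}$. Its coefficient matrix therefore has determinant $\pm(N/2)^{L+1}$. The function $ye^{Nx^2/4}$ vanishes at both ends of each $\gamma_j$, so \eqref{cauchy} and \eqref{swap} give
\[
\mathcal Du_j(\lambda)=\int_{\gamma_j}\Lambda(x,\lambda)\,e^{Nx^2/4}\frac{dx}{y(x)}.
\]
For $j=0$ this extends to all $\lambda$ by analyticity. Thus $\mathcal Du_0,\dots,\mathcal Du_L$ are polynomials of degree at most $L$. The determinant of their coefficients is $\pm(N/2)^{L+1}\mathcal W$, where
\[
\mathcal W=\det\Big[\int_{\gamma_j}x^ke^{Nx^2/4}\frac{dx}{y(x)}\Big]_{j,k=0}^L .
\]

\emph{Step 3: the value of $\mathcal W$.} Shift $\gamma_0$ to $\re x=E$, and use row operations to replace it by the interval that meets the real axis. Then $\mathcal W$ is, up to sign, the integral of $\Delta(x)\prod_ie^{Nx_i^2/4}/y(x_i)$ over $L+1$ points of that line which interlace the $\mu_{Bj}$. Apply \eqref{DA2} to the imaginary parts. Since $\sum x_i^2=\sum\mu_{Bj}^2+(E+iw_0)^2-2\sum_{j\ge1}w_j$, the integral factorises:
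\begin{equation}\label{W}
\mathcal W\doteq\sqrt2\,(2\pi/N)^{(L+1)/2}\,e^{\frac N4\sum\mu_{Bj}^2}.
\end{equation}

\emph{Step 4: change of basis.} In \eqref{debruijn} replace the monomials by
\[
\mathcal Du_0,\dots,\mathcal Du_L,\ \mathcal Dh_0,\dots,\mathcal Dh_{n-L-2}.
\]
This multiplies the determinant by $\pm(N/2)^n\mathcal W$. By \eqref{pair}, the new determinant is
\[
\pm\Big(\prod_{k=0}^{n-L-2}\nu_k\Big)\det[(\mathcal Du_j,h_{n-L-1+k})]_{j,k=0}^L .
\]
Rodrigues' formula gives $\int h_k(\lambda)e^{-N\lambda^2/2+Nv\lambda}d\lambda=\sqrt{2\pi/N}\,v^ke^{Nv^2/2}$. By \eqref{pair} and Fubini's theorem,
\[
(\mathcal Du_j,h_k)=\sqrt{2\pi N}\int_{\Gamma_j}v^ke^{Nv^2/2}g_j(v)\,dv .
\]
The determinant of order $L+1$ is therefore $(2\pi N)^{(L+1)/2}I_n$. Together with \eqref{W}, this proves \eqref{exactf}.
\end{proof}

\subsection{Asymptotics for $K=0$}

To insert numerators we need the result for $K=0$ after analytic continuation out of $\Omega$. Introduce the local variable $t$ by $x=E+it/(Ns)$. In the $t$-plane the eigenvalues run over the imaginary axis, and $\gamma_1,\dots,\gamma_L$ are real intervals ending at the $\omega_j$.

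Let $\mathcal X$ be the universal cover of the space of $L$-tuples of distinct complex numbers. Its base point is a real configuration $\omega^0$ ordered as above. When $\omega$ moves along a path, we carry these contours along by a compactly supported isotopy of the $t$-plane. We read $Z_n[\varphi]$ as the integral of $\Delta(\lambda)\prod\varphi(\lambda_i)$ over points ordered along the eigenvalue contour.

By Cauchy's theorem, $Z_n[\varphi]$, the functions $g_1,\dots,g_L$, the periods and $\Psi$ become holomorphic on $\mathcal X$. On any relatively compact connected open subset containing $\omega^0$, the $\mu_{Bj}$ stay to the left of $\gamma_0$ for large $N$. There $g_0$ is holomorphic too, and \eqref{exactf} persists.

\begin{proposition}\label{Kzero}
Fix an integer $\delta\ge0$ and put $\tau=\frac12(p-q)$. Locally uniformly on $(0,\pi)\times\mathcal X$,
\begin{equation}\label{K0}
\frac{Z_{N+\delta}[\varphi]}{Z^0_{N+\delta}}=A\big(-\tfrac L2,\tau\big)\,e^{-i\tau\delta\theta}\,e^{-\frac i2\cot\theta\sum\omega_j}\,\big[\Psi(\omega)+O(N^{-1})\big].
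\end{equation}
Moreover,
\begin{equation}\label{Z0}
\big(Z^0_{N+\delta+1}/Z^0_{N+\delta}\big)^2=8\pi N^{-1}e^{-N}\big(1+O(N^{-1})\big).
\end{equation}
\end{proposition}

\begin{proof}
We apply Laplace's method to $I_n$ with $n=N+\delta$. All estimates are uniform on compact sets of parameters.

\emph{Step 1: contours and localisation.} For $j\ge1$,
\[
g_j(v)\doteq(Ns)^{\frac L2-1}e^{NE^2/4-NEv}\,G_j(\kappa),\qquad
G_j(\kappa)=\int_{\gamma_j}e^{-\kappa t-t^2/(4Ns^2)}\frac{dt}{\sqrt{|\sigma(t)|}},
\]
where $\kappa=i(v-\cos\theta)/s$ and the root is continued from real $\omega$. Let $1\le j\le p$. Outside a compact set, $\gamma_j$ lies in the positive real axis. For $\im v\le0$ we have $\re\kappa\ge0$, and hence
\begin{equation}\label{Gbound}
|G_j(\kappa)|\le C\sqrt N\,e^{C|v|}.
\end{equation}
On a complex neighbourhood of $\kappa=1$, dropping the term $t^2/(4Ns^2)$ changes $G_j$ by $O(N^{-1})$. In particular $G_j^{(k)}(1)=(-1)^k\Pi_j[t^k]+O(N^{-1})$.

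The exponential factor in $v_j$ is $e^{Nf(v_j)}$, with $f(v)=\log v+\frac12v^2-Ev$. By \eqref{Gbound} we may deform $\Gamma_j$ into the segment from $0$ to $\cos\theta$, followed by the half-line $v=\cos\theta-iz$, $z\ge0$. Along the segment $\re f$ increases, because $|v|^{-1}+|v|>|E|$. On the half-line,
\[
\re f=\tfrac12\log(\cos^2\theta+z^2)-\tfrac12z^2+\text{const}.
\]
So $\re f$ has a unique maximum on the contour. It is non-degenerate and lies at $z=s$, where $v=e^{-i\theta}$, $\kappa=1$ and
\[
f=-i\theta-\tfrac12e^{-2i\theta}-1,\qquad f''=2s\,e^{i(\theta-\pi/2)}.
\]
For $j>p$ we use the complex conjugate contour. Its saddle is at $v=e^{i\theta}$, where $\kappa=-1$.

For $v_0$ near $1$ and for $v_0\ge1$, formula \eqref{g0} gives the exponent $N(\log v_0-\frac12v_0^2)$. This has its maximum $-N/2$ at $v_0=1$. For $v_0\le1$, the definition of $g_0$ bounds the exponent by $N(\log v_0+\frac12v_0^2+1-2v_0)$, which increases strictly to $-N/2$. Consequently, the part of $I_n$ outside a small fixed neighbourhood of the saddles is exponentially small relative to the saddle value of the exponential factor.

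\emph{Step 2: the contribution of the saddles.} Since $\Delta(v)$ is antisymmetric, we may replace $\prod_{j=1}^pG_j(\kappa_j)$ by $\det[G_j(\kappa_m)]/p!$. The quotient $\det[G_j(\kappa_m)]/\Delta(\kappa)$ is holomorphic and uniformly bounded near $\kappa=(1,\dots,1)$. Its value at that point is $\det[G_j^{(k)}(1)]/\prod_{k<p}k!$. We treat the variables with $j>p$ in the same way, and use
\[
\frac1{p!}\int_{\mathbb R^p}\Delta(z)^2e^{-c\sum z_j^2/2}\,dz=(2\pi)^{p/2}c^{-p^2/2}\prod_{k<p}k!\qquad(\re c>0).
\]
In the sense of $\doteq$, the leading term of $I_n$ is the product of four factors.
\begin{itemize}
\item[(i)] The variables $v_1,\dots,v_p$ give $\det[\Pi_m[t^{k-1}]]_{m,k=1}^p$ times
\[
\Big[(Ns)^{\frac L2-1}e^{NE^2/4+Nf(e^{-i\theta})-i\theta(\delta-L-1)}\Big]^p(2\pi)^{\frac p2}\,s^{-\frac{p(p-1)}2}(2Ns)^{-\frac{p^2}2}e^{-i\theta p^2/2}.
\]
\item[(ii)] The variables $v_{p+1},\dots,v_L$ give the complex conjugate of this constant, with $q$ in place of $p$. It is multiplied by the determinant of the integrals of $t^{k-1}e^{t}/\sqrt{|\sigma|}$, $1\le k\le q$, over $\gamma_{p+1},\dots,\gamma_L$.
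\item[(iii)] By \eqref{g0}, the variable $v_0$ gives $2\pi N^{-1}e^{-N/2}(2-E)^{-L/2}$.
\item[(iv)] The factors of $\Delta(v)$ that join different groups give
\[
(2s)^{pq}(1-e^{-i\theta})^p(1-e^{i\theta})^q\doteq(2s)^{pq}(2-E)^{L/2}e^{-i\tau\theta}.
\]
\end{itemize}
Formula \eqref{Psi} is invariant under $(a,b)\mapsto(-b,-a)$. Hence, by \eqref{Psidet}, the two determinants have product $\pm\pi^{L/2}\Psi^2$. The corrections of order $N^{-1/2}$ in Laplace's method are odd in the rescaled variables and integrate to zero. The total error thus amounts to adding $O(N^{-1})$ to $\Psi^2$.

Stirling's formula gives $\nu_k=2\pi e^{-N}(1+O(N^{-1}))$ for $k=N+O(1)$. For $L=0$ only (iii) is present, and \eqref{exactf} yields \eqref{Z0}. For general $L$ we divide \eqref{exactf} by its $L=0$ case and use
\[
\tfrac N4\textstyle\sum\mu_{Bj}^2=\tfrac14LNE^2+i\cot\theta\sum\omega_j+O(N^{-1}).
\]
The outcome is
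\begin{equation}\label{square}
\begin{split}
\Big(\frac{Z_n[\varphi]}{Z_n^0}\Big)^2\doteq{}&(Ns)^{pq}(2s)^{-2\tau^2-\frac L2}\,e^{-\frac{NL}2\cos2\theta-2i\tau N(\theta-s\cos\theta)}\\
&\times e^{-i\tau\theta(2\delta-L-1)-i\cot\theta\sum\omega_j}\,\big[\Psi^2+O(N^{-1})\big].
\end{split}
\end{equation}

\emph{Step 3: the square root.} Let $Y_N(\theta,\omega)$ be the function which makes \eqref{K0} exact when it replaces the square bracket. It is jointly continuous, and holomorphic in $\omega\in\mathcal X$. Equation \eqref{square} says that
\[
Y_N^2=c_N\big[\Psi^2+O(N^{-1})\big],
\]
where $|c_N|=1$ and $c_N$ is independent of $\theta$ and $\omega$.

Take $\theta=\pi/2$ and $\omega=\omega^0$. For an $n\times n$ real symmetric $H$ and $a>0$,
\[
{\det}^{-1/2}(\pm ia/N-H)=e^{\mp i\pi n/4}\,\pi^{-n/2}\int_{\mathbb R^n}e^{-a|z|^2/N\mp iz^THz}\,dz .
\]
The characteristic function of a centred Gaussian matrix is positive. Hence $e^{i\pi n\tau/2}Z_n[\varphi]>0$, which means $Y_N(\pi/2,\omega^0)>0$. Also $\Psi(\omega^0)>0$ by \eqref{Psi}. It follows that $c_N=1+O(N^{-1})$.

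On a connected compact subset of $(0,\pi)\times\{\Psi\ne0\}$ containing $(\pi/2,\omega^0)$, we now have $Y_N=\pm\Psi+O(N^{-1})$. For large $N$ the sign is constant by continuity, so it is $+$. Since $\{\Psi\neq0\}$ is connected, this proves \eqref{K0} off the zeros of $\Psi$. By $(*)$ it holds everywhere.
\end{proof}

\subsection{Inserting the numerators}

Recovering eigenvalue densities from the discontinuities of inverse determinants is a standard device, used for instance in \cite{BS}. For $\beta=1$, one further derivative produces a characteristic polynomial. For $S\subset\{1,\dots,K\}$ we write $T$ for its complement, and put
\[
l=|T|,\qquad r=p+K-2l .
\]

\begin{lemma}\label{jump}
For distinct real $x_1,\dots,x_K$,
\begin{equation}\label{jumpf}
Z_N\Big[\varphi\prod_i(x_i-\cdot)\Big]=\Big(\frac i{4\pi}\Big)^K\frac1{\Delta(x)}\prod_{i=1}^K\Big(\frac1{\varphi(x_i)}\,\partial_{x_i}\,\frac1{\varphi(x_i)}\Big)\,\Delta(x)\sum_S(-1)^{l}Z_S ,
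\end{equation}
where the derivatives act on everything to their right, and
\[
Z_S=Z_{N+2K}\Big[\varphi\prod_{j\in S}(x_j+i0-\cdot)^{-1}\prod_{j\in T}(x_j-i0-\cdot)^{-1}\Big].
\]
\end{lemma}

\begin{proof}
Let $f$ be real-analytic and rapidly decreasing, and put $\Sigma(\lambda)=Z_{n+1}[f\sgn(\lambda-\cdot)]$. Expanding $\prod_i(x-\lambda_i)^{-1}$ in partial fractions, and differentiating $\Sigma$, we get
\[
Z_{n+2}\Big[\frac f{x-\cdot}\Big]=\int_{\mathbb R}\frac{f(\lambda)\Sigma(\lambda)}{x-\lambda}\,d\lambda\quad(x\notin\mathbb R),\qquad
\Sigma'(\lambda)=2f(\lambda)\,Z_n[(\lambda-\cdot)f].
\]
The first integral jumps by $-2\pi if\Sigma$ across the real axis. Therefore, wherever $f(x)\ne0$,
\[
Z_n[(x-\cdot)f]=\frac i{4\pi}\,\frac1{f(x)}\,\partial_x\,\frac1{f(x)}\Big(Z_{n+2}\Big[\frac f{x+i0-\cdot}\Big]-Z_{n+2}\Big[\frac f{x-i0-\cdot}\Big]\Big).
\]
Apply this to $x_1,\dots,x_K$ in turn. At step $i$ the weight is
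\[
f=\varphi\prod_{j>i}(x_j-\cdot)\prod_{j<i}(x_j-\cdot)^{-1},
\]
with the earlier variables kept off the axis. Their boundary values can be taken afterwards and commute with derivatives. Indeed, indenting the contour near the distinct points $x_j$ continues the integrals analytically.

A pair $i<j$ contributes $(x_j-x_i)^{-1}$ on both sides of $\partial_{x_i}$, and $x_i-x_j$ on both sides of $\partial_{x_j}$. The two inner factors multiply to $-1$. What remains is $(x_j-x_i)^{-1}$ on the far left and $x_j-x_i$ on the far right. This gives \eqref{jumpf}.
\end{proof}

Now put $x_i=\mu_{Fi}$, so that real $x_i$ correspond to imaginary $\xi_i$. The function $Z_S$ has the form treated in Proposition~\ref{Kzero}, with each $\xi_i$ listed twice. It has $p+2|S|$ upper points and $q+2l$ lower points. Thus $\delta=2K$ and $\tau=r-L/2$. The corresponding limit function is
\[
\Psi_S=\Psi(a,\xi_S,\xi_S;\,b,\xi_T,\xi_T),
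\]
continued from the region $\re\xi_i>0$ ($i\in S$), $\re\xi_j<0$ ($j\in T$).

Identity \eqref{jumpf} continues along every path in $\mathbb C^K\times\Omega$ on which all $K+L$ coordinates stay distinct. Every point with distinct coordinates can be reached in this way, and the left side is single-valued. Proposition~\ref{Kzero} applies along such a path despite the doubling. To see this, replace each $\xi_i$ by two points of a small disc that travels with $\xi_i$ and avoids the eigenvalue contour. The integral stays holomorphic when the two points meet, so $(*)$ applies. By Cauchy's estimates the error terms may be differentiated.

Put $\eta(\xi)=\prod_i(a_i-\xi)^{1/2}\prod_j(\xi-b_j)^{1/2}$, with principal roots near the imaginary axis. Then $\eta^2=(-1)^p\sigma$, and
\[
\varphi(\mu_{Fi})^{-1}=(Ns)^{-L/2}\,e^{i\pi(p-q)/4}\,e^{N\cos^2\theta+i\xi_i\cot\theta}\,\eta(\xi_i)\big(1+O(N^{-1})\big).
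\]
In the inner factor $\varphi^{-1}$ of \eqref{jumpf}, the exponential $e^{i\xi_i\cot\theta}$ cancels against \eqref{K0}. We also have $\partial_{x_i}=-iNs\,\partial_{\xi_i}$, and \eqref{Z0} gives $Z^0_{N+2K}/Z_N^0$. By \eqref{A}, the constants in the term $S$ combine to
\[
(-1)^l\big[2s\,(Ns)^{-L}\,i^{\,p-q}e^{N\cos2\theta}\big]^K\,e^{-2iK\tau\theta}A\big(-K-\tfrac L2,\tau\big)=(-1)^{|S|}A\big(K-\tfrac L2,\tau\big).
\]
Hence, locally uniformly where the coordinates are distinct,
\begin{equation}\label{sumS}
\mathcal C_{K,L}=e^{\,i\cot\theta\,(\sum\xi_i-\frac12\sum\omega_j)}\sum_SA\big(K-\tfrac L2,r-\tfrac L2\big)\big[\Theta_S+O(N^{-1})\big],
\end{equation}
with
\begin{equation}\label{Theta}
\Theta_S=\frac{(-1)^{|S|}}{\Delta(\xi)}\prod_{i=1}^K\big(\eta(\xi_i)\,\partial_{\xi_i}\,\eta(\xi_i)\big)\,\Delta(\xi)\Psi_S .
\end{equation}

Let $\tau$ correspond to an element of $\mathcal R$, and $\tau'$ to a value of $r$ outside $\mathcal R$. Then $\tau'^2-\tau^2=(\tau'-\tau)(\tau'+\tau)$ is a positive even integer. By \eqref{A}, the terms with $r\notin\mathcal R$ are therefore absorbed by the error.

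If $r\le-1$, then $r+2$ also occurs and is closer to $L/2$. If $r\ge L+1$, the same is true of $r-2$. Hence $\mathcal R\subset[0,L]$.

\subsection{Evaluation of the limit and proof of Theorem~\ref{main}}

Fix $S$ with $r\ge0$. We compute $\Theta_S$ for distinct real arguments such that
\begin{equation}\label{config}
b_q<\dots<b_1<\xi_j<0<\xi_i<a_1<\dots<a_p\qquad(j\in T,\ i\in S),
\end{equation}
with $\xi_i$ increasing in $i\in S$. Put $h=|S|+p=l+r$ and $P_T(t)=\prod_{j\in T}(t-\xi_j)$.

In formula \eqref{Psi} for $\Psi_S$, average over the variables $w'$. The two variables $w$ attached to a point $\xi_i$, $i\in S$, enter only through their sum, which has density $e^{-w}$. Apply \eqref{DA1} to the $h$ nodes $(\xi_S,a)$, with exponent $1$ at each $\xi_i$ and $\frac12$ at each $a_m$. This gives
\[
\Psi_S=\frac{\pi^{-p/2}\,e^{\frac12\sum\omega_j+\sum_{j\in T}\xi_j}}{\Delta(\xi_S)\prod_{i\in S}\eta(\xi_i)P_T(\xi_i)}\;
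\det\Big[\int_{J_m}\frac{t^{k-1}}{P_T(t)}\,\frac{e^{-t}\,dt}{\sqrt{|\sigma(t)|}}\Big]_{m,k=1}^h ,
\]
where $J_m$ runs from the $m$-th node to the next one, and $J_h$ runs to $+\infty$. We rearrange this in three ways.

First, let $\sgn(T,S)$ be the sign of the permutation that lists $T$ and then $S$, each in increasing order. Then
\[
\Delta(\xi)=\sgn(T,S)\,\Delta(\xi_T)\,\Delta(\xi_S)\prod_{i\in S}P_T(\xi_i).
\]
Second, by partial fractions we replace the $h$ functions $t^{k-1}/P_T$ by $(t-\xi_j)^{-1}$, $j\in T$, followed by $1,t,\dots,t^{r-1}$. By Cauchy's determinant, this multiplies the determinant by $(-1)^{l(l-1)/2}\Delta(\xi_T)$. Third, by row additions we make the row of each $i\in S$ an integral from $\xi_i$ to $a_1$ (to $\infty$ if $p=0$).

Call the resulting determinant $\mathcal E$. Then
\[
\Delta(\xi)\Psi_S=(-1)^{l(l-1)/2}\sgn(T,S)\,\pi^{-p/2}e^{\frac12\sum\omega_j}\;\frac{\prod_{j\in T}e^{\xi_j}}{\prod_{i\in S}\eta(\xi_i)}\;\mathcal E .
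\]
Each $\xi_i$ with $i\in S$ occurs in just one row of $\mathcal E$, and each $\xi_j$ with $j\in T$ in just one column. The operators in \eqref{Theta} act on these rows and columns by
\[
\eta(\xi)\,\partial_\xi\int_\xi^{a_1}\frac{f(t)e^{-t}}{\eta(t)}\,dt=-e^{-\xi}f(\xi),\qquad
\eta(\xi)\,\partial_\xi\frac{\eta(\xi)e^{\xi}}{t-\xi}=(-1)^pe^{\xi}R(t,\xi).
\]
Furthermore, $\Pi_m[R(\cdot,\xi_j)]=\Pi_m[B(\cdot,\xi_j)]$. Indeed, by \eqref{RB} the two integrands differ by
\[
\pm\partial_t\frac{\sqrt{|\sigma(t)|}\,e^{-t}}{t-\xi_j},
\]
and this primitive vanishes at the endpoints. We conclude that
\begin{equation}\label{ThetaDet}
\Theta_S=(-1)^{pl+l(l-1)/2}\sgn(T,S)\,\frac{e^{\frac12\sum\omega_j}}{\pi^{p/2}\Delta(\xi)}\,
\det\begin{pmatrix}D_{S,T}&V_S\\ U_T&\Pi\end{pmatrix},
\end{equation}
where the subscript $S$ selects rows and $T$ selects columns. By Appendix~\ref{appB}, the right side is single-valued and holomorphic for $\omega\in\Omega$ and distinct $\xi_i$. So \eqref{ThetaDet} remains true after the continuations used in \eqref{sumS}.

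It remains to sum over $S$. For any matrix $\mathsf M$ of order $2h$, expanding the $h$-th exterior power of $\sum\mathsf M_{ij}\,e_i\wedge e_j$ gives
\[
\Pf(\mathsf M-\mathsf M^T)=(-1)^{h(h-1)/2}\sum_{|I|=h}\sgn(I,I^c)\det\mathsf M_{I,I^c}.
\]
Take
\[
\mathsf M=\begin{pmatrix}D&0&V\\U&0&\Pi\\0&0&0\end{pmatrix},
\]
so that $\mathsf M-\mathsf M^T$ is the matrix in \eqref{F}. A term can be non-zero only if $I$ consists of all $p$ middle indices and a set $S$ of $K-l$ of the first indices. In that case $\sgn(I,I^c)=(-1)^{hl}\sgn(T,S)$, and $\mathsf M_{I,I^c}$ is the matrix in \eqref{ThetaDet}. Since $h=l+r$,
\[
pl+\tbinom l2+hl+\tbinom h2\equiv l(p+1)+\tbinom r2\pmod 2 .
\]
Therefore $\sum_{|T|=l}\Theta_S=F_r$, and \eqref{sumS} gives \eqref{mainformula} for distinct coordinates.

The functions $F_r$ are holomorphic on $\mathbb C^K\times\Omega$ by Appendix~\ref{appB}. Subtract the main terms of \eqref{mainformula} from $\mathcal C_{K,L}$ and divide by the common modulus of the factors $A$. Applying $(*)$ to the result removes the restriction to distinct coordinates.

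Finally we check that $F_r\not\equiv0$. Dilate a configuration \eqref{config} by a factor tending to infinity. On the unit polydisc around the dilated point, the expectation in \eqref{Psi} tends to $1$, and the algebraic factors vary by $1+o(1)$. To leading order, the derivatives in \eqref{Theta} therefore act on the exponential alone. This gives
\[
\Theta_S=(1+o(1))\,\Psi_S\prod_i\eta(\xi_i)^2\ne0 .
\]
By \eqref{ThetaDet}, $\Theta_S$ is a rational function of $\xi$ times $\exp(\sum_T\xi_j-\sum_S\xi_i)$. These exponentials are linearly independent over the rational functions, so the terms cannot cancel. \qed

\subsection{The special cases and the distribution of the $K$-matrix}

For $L=2$ we have $B(t,\xi)=\omega_1+\omega_2-t-\xi$. If $p=q=1$, the substitution $t=\omega_0+d\cosh z$ gives
\[
\Pi_1[1]=e^{-\omega_0}K_0(d),\qquad \Pi_1[t-\omega_0]=e^{-\omega_0}dK_1(d).
\]
If $p=2$ and $q=0$, then \eqref{Psidet} and \eqref{Psi} give $\det[\Pi_m[t^{k-1}]]=\pi e^{-a_1-a_2}$. Substituting these values into \eqref{ThetaDet} yields the stated formulas for $L=2$.

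Formula \eqref{F24} is the sum of \eqref{ThetaDet} over $S=\{1\}$ and $S=\{2\}$. To obtain \eqref{ldos}, take $\omega=(a,c,-a,-c)$ and $(\xi_1,\xi_2)=(a,-a)$. For $\xi=\pm a$,
\[
R(-\xi,\xi)=\tfrac12(c^2-a^2),\qquad B(t,\xi)=(t+\xi)(t-\xi-t^2+c^2).
\]
Now add $\xi_2$ times the second column of \eqref{F24} to the third, and expand along the first row.

\begin{proof}[Proof of Corollary~\ref{Kmat}]
Write the eigenvalues of $H$ as $\lambda_k=E+it_k/(Ns)$, with $t_k$ imaginary. By the orthogonal invariance of $W$,
\[
\mathcal Z=-i\cot\theta\,1_M+\sum_{k=1}^N\frac{z_kz_k^T}{a-t_k},
\]
where the $z_k\in\mathbb R^M$ are independent standard Gaussian vectors, independent of $H$. Averaging over them gives
\begin{equation}\label{cf}
\big\langle e^{\,i\re\Tr X\mathcal Z}\big\rangle=e^{\,i\cot\theta\,\im\Tr X}\Big\langle\prod_{k=1}^N{\det}^{-1/2}\Big[1_M-i\Big(\frac X{a-t_k}+\frac{\overline X}{a+t_k}\Big)\Big]\Big\rangle .
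\end{equation}
The determinant equals $Q(t_k)/(t_k^2-a^2)^M$. For imaginary $t_k$ the matrix in round brackets is real symmetric, so $Q$ has no imaginary zeros. Deforming $X$ to $0$ shows that $M$ zeros lie on each side of the axis.

With the stated $\xi$ and $\omega$, the $k$-th factor in \eqref{cf} has the same square as
\[
\prod_i(\mu_{Fi}-\lambda_k)\prod_j(\mu_{Bj}-\lambda_k)^{-1/2}.
\]
Both are continuous non-vanishing functions of $\lambda_k\in\mathbb R$ which tend to $1$ at $-\infty$. They are therefore equal, and the average on the right of \eqref{cf} is $\mathcal C_{M',2M'}$.

In Theorem~\ref{main} we now have $\mathcal R=\{M'\}$ and $A(0,0)=1$. Also $\sum\xi_i=0$ and $\sum\omega_j=2\im\Tr X$, so the exponentials containing $\cot\theta$ cancel. The limit is continuous in $X$, and L\'evy's continuity theorem gives convergence in distribution.
\end{proof}

\section{Conclusions and open problems}

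For fixed $K\ge0$ and $L\ge1$, the asymptotics of \eqref{C} near one bulk energy is governed by the integrals \eqref{periods} on the curve $y^2=\sigma(t)$. The Macdonald functions found in \cite{FN} are the case $L=2$.

Several regimes lie outside Theorem~\ref{main}. We have not treated the spectral edge, several separated energies, or $K$ and $L$ growing with $N$. The error estimate is also not claimed to be uniform when an upper and a lower argument collide on the real axis. Such uniformity would justify exchanging limits in averages that contain $|\det(E-H)|$. Finally, Corollary~\ref{Kmat} gives a characteristic function, and it would be useful to invert it and obtain the density of the impedance matrix.

\appendix

\section{The interlacing change of variables}\label{appA}

The following substitutions are due to Dixon \cite{Dix} and Anderson \cite{And}; see also \cite{FR}. Let $c_1<\dots<c_n$ be real nodes. The relation
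\[
\prod_{j=1}^n(x-t_j)=\Big(1-\sum_{i=1}^n\frac{w_i}{x-c_i}\Big)\prod_{i=1}^n(x-c_i)
\]
defines a bijection between $w\in(0,\infty)^n$ and the set $c_1<t_1<c_2<\dots<c_n<t_n$. Comparing coefficients and residues gives
\[
\sum t_j=\sum c_i+\sum w_i,\qquad w_i=\frac{\prod_j|t_j-c_i|}{\prod_{j\ne i}|c_j-c_i|}.
\]
Thus $\partial w_i/\partial t_j=w_i/(t_j-c_i)$. By Cauchy's determinant, the Jacobian has modulus $\Delta(t)/\Delta(c)$. For exponents $\beta_i>0$ we obtain
\begin{equation}\label{DA1}
\prod_iw_i^{\beta_i-1}\,dw=\Delta(t)\prod_{i,j}|t_j-c_i|^{\beta_i-1}\prod_{i<j}(c_j-c_i)^{1-\beta_i-\beta_j}\,dt .
\end{equation}

Similarly, the relation
\[
\prod_{j=0}^n(x-t_j)=\Big(x-w_0-\sum_{i=1}^n\frac{w_i}{x-c_i}\Big)\prod_{i=1}^n(x-c_i)
\]
maps $\mathbb R\times(0,\infty)^n$ bijectively onto the set $t_0<c_1<t_1<\dots<c_n<t_n$. Here
\[
\sum t_j=\sum c_i+w_0,\qquad \sum t_j^2=\sum c_i^2+w_0^2+2\sum_{i\ge1}w_i .
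\]
The Jacobian is again $\Delta(t)/\Delta(c)$, so
\begin{equation}\label{DA2}
dw_0\prod_{i\ge1}w_i^{-1/2}\,dw_i=\Delta(t)\prod_{i,j}|t_j-c_i|^{-1/2}\,dt .
\end{equation}

\section{Holomorphic extension of $\Psi$ and $F_r$}\label{appB}

Let $f_1,\dots,f_p$ be polynomials. Apply \eqref{DA1} with nodes $a_i$ and all exponents equal to $\frac12$. With $w_i$ distributed as in \eqref{Psi}, this gives
\[
\det\big[\Pi_m[f_k]\big]=\frac{\pi^{p/2}e^{-\sum a_i}}{\prod_{i,j}(a_i-b_j)^{1/2}}\;
\mathbb E\Big[\frac{\det[f_k(t_m)]}{\Delta(t)}\prod_{j=1}^q\Big(1+\sum_{i=1}^p\frac{w_i}{a_i-b_j}\Big)^{-1/2}\Big].
\]
The quotient $\det[f_k(t_m)]/\Delta(t)$ is a symmetric polynomial in $t$, hence a polynomial in $a$ and $w$. On $\Omega$ each round bracket has real part at least $1$. Every such determinant therefore extends holomorphically to $\Omega$. For $f_k=t^{k-1}$ the quotient is $1$, and the identity $(1+z)^{-1/2}=\mathbb E\,e^{-zw'}$ turns \eqref{Psidet} into \eqref{Psi}.

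The determinant in \eqref{ThetaDet} and the Pfaffian in \eqref{F} are alternating multilinear forms in the functionals $\Pi_1,\dots,\Pi_p$. So they are finite linear combinations of determinants $\det[\Pi_m[t^{k_j}]]$, with coefficients polynomial in $\omega$. For \eqref{ThetaDet} the coefficients are holomorphic in $\xi$ as long as the $\xi_i$ are distinct.

For the Pfaffian the coefficients are entire in $\xi$. To see this, put $x=\xi_i-\xi_j$ and $\sigma_i=\sigma(\xi_i)$. Then
\[
D_{ij}-D_{ji}=\frac{e^{-x}\sigma_j-e^{x}\sigma_i}{x^2}+\frac{e^{-x}(\sigma_j+\frac12\sigma_j')+e^{x}(\sigma_i+\frac12\sigma_i')}{x}.
\]
The two terms have at most simple poles at $x=0$, with residues $\mp(2\sigma_j+\sigma_j')$, which cancel. The coefficients are also antisymmetric in $\xi$, so they are divisible by $\Delta(\xi)$. Hence $F_r$ is holomorphic on $\mathbb C^K\times\Omega$.

\begin{thebibliography}{99}

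\bibitem{FN} Y.~V.~Fyodorov and A.~Nock, On random matrix averages involving half-integer powers of GOE characteristic polynomials, \emph{J. Stat. Phys.} \textbf{159} (2015) 731; arXiv:1410.5645.

\bibitem{TP} N.~Taniguchi and V.~N.~Prigodin, Distribution of the absorption by chaotic states in quantum dots, \emph{Phys. Rev. B} \textbf{54} (1996) R14305.

\bibitem{FSS} Y.~V.~Fyodorov, D.~V.~Savin and H.-J.~Sommers, Scattering, reflection and impedance of waves in chaotic and disordered systems with absorption, \emph{J. Phys. A} \textbf{38} (2005) 10731.

\bibitem{BF} S.~Belga Fedeli and Y.~V.~Fyodorov, Statistics of off-diagonal entries of Wigner $K$-matrix for chaotic wave systems with absorption, \emph{J. Phys. A} \textbf{53} (2020) 165701; arXiv:1905.04157.

\bibitem{FS} Y.~V.~Fyodorov and D.~V.~Savin, Random matrix theory for chaotic wave scattering and transport, arXiv:2606.10957.

\bibitem{BrH} E.~Br\'ezin and S.~Hikami, Characteristic polynomials of real symmetric random matrices, \emph{Commun. Math. Phys.} \textbf{223} (2001) 363.

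\bibitem{BS} A.~Borodin and E.~Strahov, Averages of characteristic polynomials in random matrix theory, \emph{Commun. Pure Appl. Math.} \textbf{59} (2006) 161.

\bibitem{FK} Y.~V.~Fyodorov and J.~P.~Keating, Negative moments of characteristic polynomials of random GOE matrices and singularity-dominated strong fluctuations, \emph{J. Phys. A} \textbf{36} (2003) 4035.

\bibitem{FoK} P.~J.~Forrester and J.~P.~Keating, Singularity dominated strong fluctuations for some random matrix averages, \emph{Commun. Math. Phys.} \textbf{250} (2004) 119.

\bibitem{Mat} S.~Matsumoto, Averages of ratios of characteristic polynomials in circular $\beta$-ensembles and super-Jack polynomials, arXiv:0805.3573.

\bibitem{DL} P.~Desrosiers and D.-Z.~Liu, Selberg integrals, super hypergeometric functions and applications to $\beta$-ensembles of random matrices, arXiv:1109.4659.

\bibitem{BH} P.~Bourgade and J.~Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.

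\bibitem{Wid} H.~Widom, On the relation between orthogonal, symplectic and unitary matrix ensembles, \emph{J. Stat. Phys.} \textbf{94} (1999) 347.

\bibitem{AFNM} M.~Adler, P.~J.~Forrester, T.~Nagao and P.~van Moerbeke, Classical skew orthogonal polynomials and random matrices, \emph{J. Stat. Phys.} \textbf{99} (2000) 141.

\bibitem{dB} N.~G.~de Bruijn, On some multiple integrals involving determinants, \emph{J. Indian Math. Soc.} \textbf{19} (1955) 133.

\bibitem{Dix} A.~L.~Dixon, Generalizations of Legendre's formula $KE'-(K-E)K'=\frac12\pi$, \emph{Proc. London Math. Soc.} (2) \textbf{3} (1905) 206.

\bibitem{And} G.~W.~Anderson, A short proof of Selberg's generalized beta formula, \emph{Forum Math.} \textbf{3} (1991) 415.

\bibitem{FR} P.~J.~Forrester and E.~M.~Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, \emph{Probab. Theory Relat. Fields} \textbf{131} (2005) 1.

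\end{thebibliography}
\end{document}
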